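\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\stmt}[2]{\medskip\noindent\textbf{#1} (\emph{#2}).}
\newcommand{\pf}{\smallskip\noindent\emph{Proof.} }
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}
\DeclareMathOperator{\sgn}{sgn}
\title{Flocking Speed and Reachable Formations in Nonlinear Cucker--Smale Models with Dynamic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study determines what can be gained by switching links on and off in the Cucker--Smale model with the discrete $p$-Laplacian, $p\in(1,2)$, and weight $(1+r^2)^{-\beta/2}$. We first settle whether the complete graph flocks fastest. For $\beta=0$ it does. For $0<\beta<1$, a fixed number $N\ge3$ of agents, and initial diameter $D$, the largest possible speed-up over the complete graph has the exact order $(1+D)^{\beta(p-1)}$, and deleting a single link can attain it. For $\beta=1$, the speed-up is unbounded even if all agents start at one point. We then identify all formations in which the flock can be made to finish. If the available links form a connected graph other than a path, then from generic initial data every formation is reached exactly, in finite time and with finitely many switches. No additional force is used, and three agents suffice in every dimension.
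\end{abstract}

\section*{I. Introduction}

A group of animals or vehicles can settle on a common velocity when each member adjusts to those with which it communicates. The Cucker--Smale (C-S) model describes this process with a coupling that weakens with distance [1]. If the coupling is sublinear in the velocity difference, agreement is exact after a finite time. This is known for consensus protocols [2], for the C-S model with the discrete $p$-Laplacian [3], and for infinite ensembles with switching networks [4].

Song and Park [5] regard the interaction graph of the $p$-Laplacian model as a control. They bound the flocking time from below in terms of graph volume, and they train policies that choose the graph. They point out that complete connectivity is naturally expected to align fastest, that this has not been proved, and that learned policies often prefer sparse graphs. The complete graph does dissipate the most energy at any given state. However, it also affects the later states, so this fact does not compare flocking times.

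Related work concerns mainly linear systems. Ron, Margaliot and Branicky [6] derive a maximum principle for switching between consensus protocols. Wang and Lu [7] show that timed gating of transitions can make a Markov system relax faster than leaving every transition open. Effects of this kind recall the Braess paradox [8]. We know of no earlier sharp comparison between the complete graph and the best network for the nonlinear C-S model.

The choice of graph also affects where the agents end up. Formation control for C-S systems has relied on additional forces [9], [10]. Controllability through the links themselves has been established for first-order models with freely chosen real gains [11]. An on/off link is a much weaker actuator, because it can only reduce a velocity difference.

This leads to two questions. How much faster than the complete graph can a network be? Which formations can a network produce? We answer both in the whole parameter range of [5].

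Our contributions are the following. First, let $B(D)$ be the supremum, over initial data of spatial diameter at most $D$, of the flocking time of the complete graph divided by the optimal flocking time. We prove that
\begin{equation*}
B(D)=1\quad(\beta=0),\qquad
B(D)\asymp(1+D)^{\beta(p-1)}\quad(0<\beta<1),\qquad
B(D)=\infty\quad(\beta=1).\tag{1.1}
\end{equation*}
The upper bounds hold against all networks and for all initial velocities. The lower bounds use networks that are connected at all times, as assumed in [5]. Second, for every initial state and every connected graph of available links other than a path, we find the exact set of reachable final formations. Apart from explicit degenerate initial velocities, it consists of all formations.

Section II fixes the model and the basic estimates. Section III proves (1.1), Section IV determines the reachable formations, and Section V discusses the results and their limits.

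\section*{II. Background}

\subsection*{A. The Nonlinear C-S Model on a Dynamic Network}

Let $N\ge3$, $d\ge1$, $p\in(1,2)$ and $\beta\in[0,1]$. Put
\[
\alpha=p-1,\qquad q=2-p=1-\alpha,\qquad \varphi(s)=|s|^\alpha\sgn s,\qquad \psi(r)=(1+r^2)^{-\beta/2}.
\]
A \emph{network} is a measurable family of symmetric matrices $A(t)$ with entries in $\{0,1\}$. For $i\in[N]=\{1,\dots,N\}$, the positions and velocities $x_i,v_i\in\mathbb R^d$ satisfy
\begin{equation*}
x_i'=v_i,\qquad (v_i^k)'=\sum_{j=1}^N A_{ij}\psi_{ij}\,\varphi(v_j^k-v_i^k),\qquad \psi_{ij}=\psi(|x_i-x_j|).\tag{2.1}
\end{equation*}
Momentum is conserved, and we work in the frame where $\sum_i x_i=\sum_i v_i=0$. Thus $x$ and $v$ are $N\times d$ matrices whose columns $x^k,v^k$ lie in $\mathbf 1^\perp$. We write $\|\cdot\|$ for the Euclidean norm of all entries, and
\[
u(t)=\|v(t)\|,\qquad V=u(0)>0,\qquad D=\max_{i,j}|x_i(0)-x_j(0)|.
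\]
Unless stated otherwise, the positive constants $c,C$, including those implicit in (1.1), depend only on $N,d,p,\beta$. Differential inequalities hold almost everywhere.

Global solutions exist by Carath\'eodory's theorem and (2.3) below. Since $\varphi$ is increasing and $\psi$ is Lipschitz, two solutions on the same network satisfy
\begin{equation*}
\tfrac{d}{dt}\|v-\tilde v\|^2\le CV^\alpha\|x-\tilde x\|\,\|v-\tilde v\|.\tag{2.2}
\end{equation*}
Gronwall's inequality gives forward uniqueness and continuous dependence on the data. The same argument gives continuous dependence on an added forcing term.

The \emph{flocking time} $T_A$ is the first time at which $v=0$. The state is constant afterwards, and $x(T_A)$ is the \emph{final formation}. We write $T_c$ for the flocking time of the complete graph and $T_{\rm opt}=\inf_A T_A$.

\subsection*{B. Energy and Momentum Estimates}

Symmetry of the weights gives
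\begin{equation*}
\tfrac12(u^2)'=-\sum_{i<j}A_{ij}\psi_{ij}\sum_k|v_i^k-v_j^k|^p.\tag{2.3}
\end{equation*}
For $S\subset[N]$, the internal forces cancel in the momentum $F_S=\sum_{i\in S}v_i$, so
\begin{equation*}
|F_S'|\le Cu^\alpha\max_{i\in S,\,j\notin S}\psi_{ij}.\tag{2.4}
\end{equation*}

\stmt{Lemma 2.1}{Dissipation within Blocks} Partition the agents into blocks. Suppose that at time $t$ each block is connected by active links with $\psi_{ij}\ge\mu$. Let $v^\circ$ be obtained from $v$ by subtracting the mean of each block. Then $-(u^2)'\ge c\mu\|v^\circ\|^p$.

\pf Each $|v_i^\circ|$ is at most $N$ times the largest velocity difference across one of these links. Keep that link alone in (2.3). $\blacksquare$

\smallskip
Distances are at most $D+2Vt$, and $\psi(r)\ge1/(1+r)$. Hence on the complete graph $(u^q)'\le-c/(1+D+2Vt)$ until flocking. On every network, (2.3) gives $(u^q)'\ge-C$. Therefore
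\begin{equation*}
\log\Big(1+\frac{2VT_c}{1+D}\Big)\le CV^{3-p},\qquad T_{\rm opt}\ge cV^q.\tag{2.5}
\end{equation*}
These are versions of the bounds in [5]. In particular, $T_c<\infty$.

\subsection*{C. Majorization}

Let $P_m(z)$ be the sum of the $m$ largest entries of $z\in\mathbf 1^\perp$. We write $y\prec z$ if $P_m(y)\le P_m(z)$ for all $m$. This implies $\sum_i f(y_i)\le\sum_i f(z_i)$ for every convex $f$. We also use the Tomi\'c--Weyl inequality. It states that if $0\le a_1\le\dots\le a_n$, $0\le b_1\le\dots\le b_n$, and $a_1+\dots+a_r\le b_1+\dots+b_r$ for all $r$, then
\begin{equation*}
\sum_i f(a_i)\le\sum_i f(b_i)\quad\text{for every continuous increasing concave } f\text{ on }[0,\infty).\tag{2.6}
\end{equation*}
Both facts can be found in [12].

\section*{III. Flocking Time of the Complete Graph and of the Best Network}

We begin with a comparison that does not depend on $N$. Its proof is a discrete analogue of the comparison of concentrations in symmetrization theory, which goes back to Talenti [13].

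\stmt{Theorem 3.1}{Optimality for Uniform Weights} Let $v_c$ and $v_A$ be the velocities on the complete graph and on any network $A$, with the same initial data. Suppose that all $\psi_{ij}\ge\mu>0$ along the first solution. Then
\[
v_c^k(t/\mu)\prec v_A^k(t)\qquad(t\ge0,\ 1\le k\le d).
\]
Consequently $T_c\le T_{\rm opt}/\mu$. For $\beta=0$, we have $T_c=T_{\rm opt}$.

\pf Put $y(t)=v_c^k(t/\mu)$ and $z(t)=v_A^k(t)$. The coupling weights of $y$ are at least $1$, and those of $z$ are at most $1$. At a given time, list the entries of each vector in decreasing order. A maximum of finitely many absolutely continuous functions has, almost everywhere, the derivative of any function attaining it. Hence
\[
P_m(y)'\le-\sum_{i\le m<j}\varphi(y_i-y_j),\qquad
P_m(z)'\ge-\sum_{i\le m<j}\varphi(z_i-z_j).
\]
Let $M(t)=\max_{0\le m\le N}\big(P_m(y)-P_m(z)\big)$. If $M(t)>0$, a maximizing index satisfies $0<m<N$. Comparing it with $m-r$ and $m+r$ gives, for all admissible $r$,
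\[
\sum_{i=m-r+1}^{m}y_i\ge\sum_{i=m-r+1}^{m}z_i,\qquad
\sum_{j=m+1}^{m+r}y_j\le\sum_{j=m+1}^{m+r}z_j.
\]
In particular, $y_i\ge y_m\ge z_m\ge z_j$ for $i\le m<j$. Apply (2.6) to $\varphi$, first for each fixed $j$ and then for each fixed $i$. This yields
\[
\sum_{i\le m<j}\varphi(z_i-z_j)\le\sum_{i\le m<j}\varphi(y_i-z_j)\le\sum_{i\le m<j}\varphi(y_i-y_j).
\]
Thus $M'\le0$ wherever $M>0$. Since $M(0)=0$, we obtain $M\equiv0$. Finally, $y\prec0$ forces $y=0$. $\blacksquare$

\medskip
When the weights depend on distance, they may initially differ by a factor of order $D^\beta$. The next theorem shows that a network can exploit only the power $p-1$ of this factor, however far the agents later travel.

\stmt{Theorem 3.2}{Upper Bound on the Speed-Up} Let $0<\beta<1$. For all initial data,
\[
T_c\le C(1+D)^{\beta(p-1)}\,T_{\rm opt}.
\]

\pf Let $A$ be a network with flocking time $T<\infty$, and define a length $\ell$ by $\ell^\beta=TV^{-q}$.

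\step{Step 1: the bound $1+VT\le C\ell$.} Some column $v^k(0)$ has range at least $cV$, so two of its consecutive values differ by at least $cV$. Hence there is a set $S$ for which
\[
\gamma(t)=\min_{i\in S}v_i^k(t)-\max_{j\notin S}v_j^k(t)
\]
satisfies $\gamma(0)\ge cV$. On the network $A$, let $t'\le T$ be the first time at which $\gamma=\gamma(0)/2$. Links inside $S$ cannot lower the minimum, and links inside its complement cannot raise the maximum. Therefore
\[
\gamma'\ge-CV^\alpha\sum_{i\in S,\,j\notin S}\psi_{ij}.
\]
For each such pair, $x_i^k-x_j^k$ increases at speed at least $cV$ on $[0,t']$. Thus $|x_i-x_j|\ge cV|t-t_{ij}|$ there, for some $t_{ij}\in[0,t']$. Since $\beta<1$,
\[
\int_0^{t'}\psi_{ij}\,dt\le2\int_0^T\psi(cVt)\,dt\le CT(1+VT)^{-\beta}.
\]
It follows that $V^q\le CT(1+VT)^{-\beta}$, which is the claim.

From now on, measure positions, velocities and time in units of $\ell$, $V$ and $T$. Then $u\le u(0)=1$, the network $A$ flocks at time $1$, and $x'=(VT/\ell)v$ with $VT/\ell\le C$. The weight becomes $\tilde\psi(r)=(\ell^{-2}+r^2)^{-\beta/2}$. Since $\ell\ge c$,
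\[
c(1+r)^{-\beta}\le\tilde\psi(r)\le r^{-\beta}.
\]

\step{Step 2: isolated groups carry little momentum.} For a nonempty proper subset $S$, let $r_S$ be its initial distance from the other agents. Along the solution on any network, put
\[
I(t)=1+\int_0^tu^\alpha\,ds.
\]
Because $u\le u^\alpha$, each agent moves by at most $CI(t)$ up to time $t$. We claim that
\begin{equation*}
|F_S(t)-F_S(0)|\le CI(t)(1+r_S)^{-\beta}.\tag{3.1}
\end{equation*}
If $r_S\ge C_1I(t)$ with $C_1\ge1$ large, the distances between $S$ and its complement stay above $r_S/2$ on $[0,t]$, and (3.1) follows from (2.4). Otherwise $I(t)(1+r_S)^{-\beta}\ge c$, and (3.1) follows from $|F_S|\le\sqrt N$.

Applying (3.1) to $A$ at time $1$ gives $|F_S(0)|\le C(1+r_S)^{-\beta}$. For the rest of the proof, $u$, $I$ and $F_S$ refer to the complete graph. A second application of (3.1) gives
\begin{equation*}
|F_S(t)|\le C_2I(t)(1+r_S)^{-\beta},\tag{3.2}
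\end{equation*}
where we may assume $C_2\ge1$.

\step{Step 3: passage through the spatial scales.} Let $r_0=0$, and let $r_1<\dots<r_m$ be the distinct positive initial distances. Then $m\le N^2$ and $r_m=D/\ell$. For $0\le n\le m$, let $t_n$ be the first time at which
\begin{equation*}
u(t)\le2\sqrt N\,C_2\,I(t)(1+r_n)^{-\beta},\tag{3.3}
\end{equation*}
and let $t_{m+1}$ be the flocking time. Then $0=t_0\le t_1\le\dots\le t_{m+1}<\infty$.

Fix $n$ and $t\in[t_n,t_{n+1})$. Join agents whose initial distance is at most $r_n$, and take the connected components as blocks. If there is one block, then $v^\circ=v$. Otherwise $n<m$, and each block $S$ has $r_S\ge r_{n+1}$. By (3.2) and the definition of $t_{n+1}$,
\[
\|v-v^\circ\|\le\sqrt N\max_{\text{blocks }S}|F_S|\le u/2.
\]
In both cases $\|v^\circ\|\ge u/2$. The links that define the blocks have current length at most $r_n+CI(t)$. Lemma 2.1 therefore gives
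\begin{equation*}
-u'\ge c\,u^\alpha\big(r_n+I(t)\big)^{-\beta}\qquad(t_n\le t<t_{n+1}).\tag{3.4}
\end{equation*}
Integrate (3.4), and use (3.3) at $t_n$ together with $u\le1$. We obtain
\[
I(t_{n+1})-I(t_n)\le C\big(r_n+I(t_{n+1})\big)^\beta u(t_n)\le CI(t_n)+CI(t_{n+1})^\beta.
\]
Since $\beta<1$ and $I\ge1$, Young's inequality gives $I(t_{n+1})\le CI(t_n)$. There are at most $N^2+1$ stages, so $I\le C$ at all times.

Now (3.4) reads $-(u^q)'\ge c(1+r_n)^{-\beta}$, and (3.3) gives $u(t_n)\le C(1+r_n)^{-\beta}$. Hence
\[
t_{n+1}-t_n\le C(1+r_n)^{\beta-\beta q}=C(1+r_n)^{\beta\alpha}.
\]
Summing and returning to the original units, we find
\[
T_c\le CT(1+D/\ell)^{\beta\alpha}\le CT(1+D)^{\beta\alpha}.
\]
Take the infimum over $A$. $\blacksquare$

\medskip
To attain this bound, we arrange that the fast motion cancels the slow motion. For linear relaxation, cancellation of the slowest mode is known as the strong Mpemba effect [14].

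\stmt{Theorem 3.3}{Deleting One Link} Let $0<\beta\le1$. For every sufficiently large $D$, there are initial data of diameter $D$ for which
\[
T_c\ge cD^{\beta(p-1)},
\]
while the complete graph with one link permanently deleted flocks by time $C$.

\pf All motion takes place on one coordinate axis. First consider a reference system of $N-1$ agents on their complete graph, starting at one point with velocities $(1,-1,0,\dots,0)$. By symmetry and uniqueness, its velocities are $(a(t),-a(t),0,\dots,0)$. Here $a\ge0$, and $a$ vanishes after a finite time. Hence the weights have a positive lower bound $2\mu$, and
\[
0<m:=\int_0^\infty a^\alpha\,dt<\infty.
\]

Now place agents $1,\dots,N-1$ at one point and agent $N$ at distance $D$ from it. Put $\delta=\psi(D)$, and write
\[
v_N=f,\qquad v_i=y_i-\frac{f}{N-1}\quad(i<N),\qquad Y=\|y\|.
\]
Take $y(0)=(1,-1,0,\dots,0)$ and $f(0)=\kappa\delta$ with $\kappa\in[-2m,0]$. We consider both the complete graph and the graph without the link $\{2,N\}$. All limits below are for $D\to\infty$, uniformly in $\kappa$ and on fixed time intervals.

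We have $\psi_{iN}=(1+o(1))\delta$. Relative to their center, the first $N-1$ agents solve the reference system with a forcing of size at most $C\delta(Y+|f|)^\alpha$. They therefore converge to the reference solution, and their mutual weights exceed $\mu$ for large $D$. The energy estimate of Lemma 2.1 gives, where $Y>0$,
\[
Y'\le-c_1Y^\alpha+C\delta(Y+|f|)^\alpha,\qquad |f'|\le C\delta(Y+|f|)^\alpha,
\]
with $c_1$ independent of the time interval. For large $D$, the function $h=Y-|f|$ thus satisfies $h'\le-\frac12c_1h^\alpha$ wherever $h>0$. Since $h(0)\le\sqrt2$, there is a time $t_*$, independent of $D$, such that on both graphs
\begin{equation*}
Y(t_*)\le|f(t_*)|.\tag{3.5}
\end{equation*}
We take $t_*$ larger than the flocking time of the reference system.

On the complete graph, the forces of agents $1$ and $2$ on agent $N$ cancel to leading order. Without the link $\{2,N\}$, the force of agent $1$ remains. Consequently
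\[
f(t_*)=\begin{cases}\delta(\kappa+o(1))&\text{on the complete graph},\\ \delta(\kappa+m+o(1))&\text{without the link }\{2,N\}.\end{cases}
\]
By the intermediate value theorem, some $\kappa=-m+o(1)$ makes the second quantity exactly zero. By (3.5), that solution has flocked by time $t_*$.

For the same data, the complete graph has $|f(t_*)|\ge m\delta/2$ and $u(t_*)\le C\delta$. During the next $\delta^{-\alpha}$ units of time, the agents move by at most $C\delta^q$, so $|f'|\le C\delta^{1+\alpha}$. Hence $T_c\ge c\delta^{-\alpha}\ge cD^{\beta\alpha}$. $\blacksquare$

\medskip
At $\beta=1$, a different mechanism appears, and it needs no initial separation.

\stmt{Theorem 3.4}{Critical Decay} Let $\beta=1$. There are a velocity profile $w^0$ and constants $\tau_c>\tau_A>0$ with the following property. For $x(0)=0$ and $v(0)=\lambda w^0$, some network $A$, connected at all times and with a single switch, satisfies
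\[
\log T_A=(\tau_A+o(1))\lambda^{3-p},\qquad\text{whereas}\qquad \log T_c=(\tau_c+o(1))\lambda^{3-p}\qquad(\lambda\to\infty).
\]

\pf Again the motion is on one axis. Put
\[
\eta=\lambda^{-(3-p)},\qquad s=\eta\log(1+\lambda t),\qquad w=v/\lambda,\qquad \xi=x/(1+\lambda t).
\]
With primes now denoting derivatives in $s$, system (2.1) becomes
\begin{equation*}
\eta\,\xi_i'=w_i-\xi_i,\qquad
w_i'=\sum_jA_{ij}\frac{\varphi(w_j-w_i)}{\big(e^{-2s/\eta}+|\xi_j-\xi_i|^2\big)^{1/2}},\qquad \xi(0)=0.\tag{3.6}
\end{equation*}
Agents $3,\dots,N$ have identical data and are treated identically, so they coincide at all times. Write
\[
g_j=w_1-w_j,\qquad g=\frac1{N-1}\sum_{j\ge2}g_j,\qquad h=w_2-w_3.
\]
The profile $w^0$ is defined by $g=1$ and $h=h_0$, where $h_0>0$ is small. For $\sigma\ge0$, consider the network that omits the links between agent $2$ and agents $3,\dots,N$ for $s<\sigma$ and is complete afterwards. We compare $\sigma=0$ with $\sigma=\sigma_0:=1/(16N)$.

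\step{Step 1: the limit system.} Consider
\begin{equation*}
g'=-\frac N{N-1}\sum_{j\ge2}g_j^{-q},\qquad
h'=g_2^{-q}-g_3^{-q}-(N-1)\mathbf 1_{\{s>\sigma\}}h^{-q},\tag{3.7}
\end{equation*}
where $g_2=g-\frac{N-2}{N-1}h$ and $g_3=\dots=g_N=g+\frac1{N-1}h$. Once $h$ reaches $0$, we keep it there. Let $\tau(\sigma)$ be the time at which $g$ reaches $0$.

For small $h_0$, all $g_j$ lie in $[1/2,2]$ on $[0,2\sigma_0]$, and there $0\le g_2^{-q}-g_3^{-q}\le Ch$. Thus $h_0\le h\le Ch_0$ on $[0,\sigma]$. Afterwards $h$ decreases, and it vanishes at a time $s_1\le\sigma+Ch_0^{1+q}$. Moreover,
\[
\frac{(g^{1+q})'}{N(1+q)}=-1-E,\qquad E=\frac1{N-1}\sum_{j\ge2}\Big(\frac g{g_j}\Big)^q-1.
\]
Since $r\mapsto r^{-q}$ has a positive second derivative, Taylor's formula gives $ch^2\le E\le Ch^2$ before $s_1$. After $s_1$, we have $E=0$. As $\tau(\sigma)=\frac1{N(1+q)}-\int E\,ds$, we obtain
\[
\tau(0)-\tau(\sigma_0)\ge c\sigma_0h_0^2-Ch_0^{3+q}.
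\]
Fix $h_0$ so small that this is positive.

\step{Step 2: convergence as $\eta\to0$.} The first equation of (3.6) gives
\[
\xi(s)=\int_0^s\eta^{-1}e^{-(s-r)/\eta}w(r)\,dr.
\]
This has two consequences. If $w_i-w_j\ge\gamma$ on $[0,s]$, with $0<\gamma\le1$, then the corresponding denominator in (3.6) is at least $\gamma/2$. If a linear combination of the $w_i$ is uniformly Lipschitz, then it differs from the same combination of the $\xi_i$ by $O(\eta+e^{-s/\eta})$. While $g_2,g_3,h$ stay bounded away from $0$, the equations for $g$ and $h$ therefore agree with (3.7) up to an error tending to $0$ in $L^1$. Gronwall's inequality and continuation give convergence on compact subintervals of $[0,s_1)$.

To pass $s_1$, fix $s_2\in(s_1,\tau(\sigma))$. Choose $\gamma_0>0$ such that the limit values of $g_2,g_3$ exceed $2\gamma_0$ on $[0,s_2]$. As long as the actual values exceed $\gamma_0$, the forces on links to agent $1$ are bounded by a constant $C(\gamma_0)$. Only these forces enter $g'$, so $g$ is uniformly Lipschitz.

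Take $\gamma<h_0$ small, and start at the time in $(\sigma,s_1)$ at which the limit value of $h$ is $\gamma/2$. For small $\eta$, both $|h|$ and $|\xi_2-\xi_3|$ are then less than $\gamma$. The second quantity cannot reach $\gamma$ before the first. At a first time with $|h|=\gamma$, we would have
\[
|h|'\le2C(\gamma_0)-\tfrac12\gamma^{-q}<0,
\]
which is impossible. Both quantities thus stay below $\gamma$, and
\[
g'=-Ng^{-q}+O(\gamma)+o(1),
\]
with the implied constant depending on $\gamma_0$. The limit solution satisfies the same relation. Apply Gronwall's inequality, and let first $\eta\to0$ and then $\gamma\to0$. This keeps $g_2,g_3$ above $\gamma_0$ up to $s_2$, and shows that $w(s_2)$ and $\xi(s_2)$ both converge to the limit velocity at $s_2$.

In particular, for small $\eta$ the system has not flocked at $s_2$. Given $\varepsilon\in(0,1/2)$, take $s_2$ so close to $\tau(\sigma)$ that all $w_i(s_2)$ and $\xi_i(s_2)$ lie in an interval of length $\varepsilon$ for small $\eta$. By (3.6), they remain in that interval. All denominators are then at most $1$, and Lemma 2.1 gives flocking within a further $s$-time $C\varepsilon^q$. The flocking time in the variable $s$ therefore tends to $\tau(\sigma)$. Since $t=(e^{s/\eta}-1)/\lambda$, the theorem holds with $\tau_c=\tau(0)$ and $\tau_A=\tau(\sigma_0)$. $\blacksquare$

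\stmt{Remark 3.5}{Implications for Graph Selection}

(i) Theorems 3.1--3.4, together with $B(D)\ge1$, prove (1.1). For the values $p=3/2$ and $\beta=1/2$ used in the experiments of [5], the greatest possible advantage of a policy over the complete graph has order $(1+D)^{1/4}$.

(ii) For $\beta=1$ and $D=0$, the supremum of $\log(T_c/T_{\rm opt})$ over data with $\|v(0)\|=V$ has order $V^{3-p}$ as $V\to\infty$. Theorem 3.4 gives the lower bound, and (2.5) gives the upper bound.

(iii) The tuning of $\kappa$ in Theorem 3.3 is needed only because the competing graph is static. For any fixed $\kappa<0$, one may use the link $\{1,N\}$ alone until $f=0$, and then the complete graph on the first $N-1$ agents. This takes bounded time, while the same proof gives $T_c\ge c(\kappa)D^{\beta(p-1)}$.

\section*{IV. Formations Reachable by Link Switching}

In this section, $G$ is a connected graph on $[N]$, and networks may use only links of $G$. They are allowed to be disconnected, as in the experiments of [5].

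\subsection*{A. Elementary Operations}

We use three operations. The last two end when a prescribed \emph{dose} $s$ has accumulated.

\begin{itemize}
\item A \emph{wait} uses no links. The velocity is constant, and $x$ moves by any chosen nonnegative multiple of $v$.
\item A \emph{pulse} uses one link $\{i,j\}$ until $\int\psi_{ij}\,dt=s$. In each column it preserves $v_i^k+v_j^k$, and it changes the difference $g=v_i^k-v_j^k$ into
\begin{equation*}
(\sgn g)\,(|g|^q-2qs)_+^{1/q}.\tag{4.1}
\end{equation*}
\item An \emph{averaging} on a connected set $S$ uses all links of $G$ inside $S$ until $\int\min_{i,j}\psi_{ij}\,dt=s$. We take $s=C\|v\|^q$, where $v$ is the velocity at the start. For large $C$, Lemma 2.1 shows that the velocities in $S$ are replaced exactly by their mean.
\end{itemize}

Pulses and averagings end in finite time, because distances grow at most linearly and $\psi(r)\ge1/(1+r)$. Their effect on $v$ does not depend on the positions. Their final position depends continuously on the initial position, by (2.2) and because the dose is strictly increasing in time. If $v$ is multiplied by $\lambda>0$ and the dose by $\lambda^q$, then the resulting velocity is multiplied by $\lambda$.

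We also need to bound the displacement during such an operation. Put $\rho=1+2\|x\|$, and let $\rho_0$ and $\nu$ be the initial values of $\rho$ and $\|v\|$. Since $\psi_{ij}\ge1/\rho$, we have $\int dt/\rho\le s$. Since $|\rho'|\le2\nu$, it follows that $\rho\le\rho_0e^{2\nu s}$. The duration is thus at most $s\rho_0e^{2\nu s}$, and
\begin{equation*}
\|x_{\rm end}-x_{\rm start}\|\le\nu s\,e^{2\nu s}\rho_0.\tag{4.2}
\end{equation*}

\subsection*{B. The Reachable Set}

Given $v(0)$, let $\mathcal W$ be the space of $Z=(Z^1,\dots,Z^d)\in(\mathbf 1^\perp)^d$ such that
\[
Z^k=0\ \text{ whenever } v^k(0)=0,\qquad Z^k=\pm Z^l\ \text{ whenever } v^k(0)=\pm v^l(0),
\]
with matching signs.

\stmt{Theorem 4.1}{Exact Formation Control} Let $\beta\in[0,1]$, and suppose that $G$ is not a path. Then the set of final formations produced by networks in $G$ is exactly $x(0)+\mathcal W$. In particular, every formation is reachable if and only if the columns of $v(0)$ are nonzero and pairwise distinct up to sign.

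Moreover, one finite sequence of subgraphs, depending only on $G$, $p$ and $v(0)$, produces all these formations when its nonnegative durations are suitably chosen.

If $G$ is a path, there is a nonempty open set of initial data from which some formations cannot be reached.

\pf Along any solution, all columns of $v$ solve the same scalar system with weights $A_{ij}(t)\psi_{ij}(t)$. This system is odd, and its solutions are unique because $\varphi$ is increasing. Hence $v(t)\in\mathcal W$ and $x(t)\in x(0)+\mathcal W$.

For the converse, choose one representative, up to sign, of each nonzero column of $v(0)$. Call these $v^1,\dots,v^r$, and use them to identify $\mathcal W$ with $(\mathbf 1^\perp)^r$. The graph $G$ is a cycle or has a spanning tree with at least three leaves. It therefore has three distinct vertices $a,b,b'$, each of whose removal leaves it connected. Put $\zeta_i=e_i-\frac1N\mathbf 1$. If $i\ne j$, replacing the entries of $\zeta_i$ on $[N]\setminus\{j\}$ by their mean gives
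\begin{equation*}
\zeta_i\longmapsto-\frac1{N-1}\zeta_j.\tag{4.3}
\end{equation*}

\step{Step 1: reduction to proportional columns.} The $2r+1$ vectors $0,\pm v^1,\dots,\pm v^r$ are distinct, and a pulse acts on all of them by the same map. Suppose two of them differ at a vertex $i$ and agree at a neighbor $j$. Since $\varphi$ is injective, a sufficiently small pulse on $\{i,j\}$ makes them differ at $j$ as well. A small pulse also preserves all existing strict inequalities between entries. As $G$ is connected, finitely many pulses make the $2r+1$ entries at $a$ distinct.

Now average on $[N]\setminus\{a\}$. After reordering the representatives and choosing their signs, the velocity is
\[
\zeta_a\theta^{T},\qquad 0<\theta_1<\dots<\theta_r.
\]

\step{Step 2: reversal of the velocity.} Choose connected sets
\[
\{a\}=S_1\subset S_2\subset\dots\subset S_{N-1}=[N]\setminus\{b\},\qquad |S_j|=j.
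\]
Averaging on them in turn takes the velocity through the matrices $z_j\theta^T$, where
\[
z_j=\frac1j\mathbf 1_{S_j}-\frac1N\mathbf 1.
\]
The vectors $z_1,\dots,z_{N-1}$ form a basis of $\mathbf 1^\perp$, and $z_{N-1}=-\zeta_b/(N-1)$. Next average on $[N]\setminus\{b'\}$ and then on $[N]\setminus\{a\}$. By (4.3), the velocity becomes
\[
-(N-1)^{-3}\zeta_a\theta^T.
\]
Call this procedure a \emph{round}. Two consecutive rounds visit positive multiples of all the matrices $\pm z_j\theta^T$, and they multiply $\theta$ by $(N-1)^{-6}$.

\step{Step 3: changing the direction of $\theta$.} This step is empty if $r=1$. Given $j<r$, apply a pulse on a link at $a$ with $2qs=\theta_j^q$, and then average on $[N]\setminus\{a\}$. Before the pulse, the difference across the link in column $k$ is $\theta_k$. By (4.1), the new velocity is $\zeta_a\tilde\theta^T$, where
\[
\tilde\theta_k=\theta_k\,\frac{N-2+N\omega_k}{2(N-1)},\qquad
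\omega_k=\big(1-(\theta_j/\theta_k)^q\big)_+^{1/q}.
\]
All $\tilde\theta_k$ are positive because $N\ge3$. Since $\omega_k$ is nondecreasing in $k$, no ratio $\theta_k/\theta_{k+1}$ increases. The ratio $\theta_j/\theta_{j+1}$ is multiplied by
\[
\frac{N-2}{N-2+N\omega_{j+1}}<1,
\]
and this factor decreases when the ratio decreases.

Let $j$ run cyclically through $1,\dots,r-1$. Then every ratio $\theta_k/\theta_{k+1}$ tends to $0$. No nonzero linear functional vanishes on all the resulting vectors $\theta$, because its nonzero term of highest index eventually dominates. Hence finitely many of these vectors span $\mathbb R^r$.

Insert two rounds at each of these finitely many vectors, rescaling the later doses accordingly. Finish by averaging on $[N]$. We obtain a finite program $\Pi$ of pulses and averagings that starts at $\zeta_a\theta^T$ and ends at $v=0$. Between operations, it visits positive multiples of $Z_l$ and of $-Z_l$ for every member of some basis $Z_1,\dots,Z_M$ of $\mathcal W$.

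\step{Step 4: hitting the target exactly.} After Step 1, perform $2n$ rounds, where $n$ will be chosen below. This multiplies the velocity by $\lambda=(N-1)^{-6n}$. Let $x_*$ be the position at that moment. Then run $\Pi$ with all doses multiplied by $\lambda^q$.

Given $Z=\sum_l\sigma_lZ_l\in\mathcal W$, insert waits at the visits to the directions $Z_l$ and $-Z_l$, with displacements $\max(\sigma_l,0)Z_l$ and $\min(\sigma_l,0)Z_l$, respectively. The waits do not alter the list of velocities. The final formation is
\[
x_*+Z+R(Z),
\]
where $R(Z)$ is the total displacement during the pulses and averagings of $\Pi$. The map $R:\mathcal W\to\mathcal W$ is continuous.

Let $C_\Pi$ denote constants that depend on $\Pi$ and the basis, but not on $n$, $\beta$, $x_*$ or $Z$. Each pulse or averaging has $\nu s\le C_\Pi\lambda^{1+q}$. It therefore multiplies $\rho$ by at most $C_\Pi$, while each wait adds at most $C_\Pi\|Z\|$. Thus $\rho\le C_\Pi(1+\|x_*\|+\|Z\|)$ throughout, and (4.2) gives
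\[
\|R(Z)\|\le C_\Pi\lambda^{1+q}\big(1+\|x_*\|+\|Z\|\big).
\]
Fix $n$ so that $C_\Pi\lambda^{1+q}\le1/2$. For a target $y\in x(0)+\mathcal W$, the continuous map
\[
Z\longmapsto y-x_*-R(Z)
\]
sends a sufficiently large closed ball of $\mathcal W$ into itself. By Brouwer's theorem it has a fixed point, and the corresponding final formation is $y$. The sequence of subgraphs does not depend on $x(0)$, $\beta$ or $y$.

\step{Step 5: paths.} Number the path in order, and suppose that $v_1^1(0)>\dots>v_N^1(0)$. Put $g_i=v_i^1-v_{i+1}^1$ and $J_i=A_{i,i+1}\psi_{i,i+1}\varphi(g_i)$, with $J_0=J_N=0$. Then $g_i'=J_{i-1}-2J_i+J_{i+1}$, so
\[
\frac d{dt}\sum_i\max(-g_i,0)=\sum_{i:\,g_i<0}(2J_i-J_{i-1}-J_{i+1})\le0.
\]
Indeed, each negative $J_i$ has a nonnegative total coefficient in this sum, and each positive $J_i$ has a nonpositive one. Hence all $g_i$ stay nonnegative, and $x_1^1-x_N^1$ never decreases. No formation with a smaller value of this difference can be reached. $\blacksquare$

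\stmt{Remark 4.2}{Role of the Assumptions}

(i) Disconnection is necessary. If the network is connected at all times, Lemma 2.1 bounds its flocking time as in (2.5). The final formations from given initial data then form a bounded set.

(ii) The componentwise nonlinearity enlarges the reachable set. For $p=2$, the velocities remain in the span of $v_1(0),\dots,v_N(0)$, so reaching every formation would require $N>d$. Step 3 removes this obstruction for $p<2$. Three agents on a triangle suffice in any dimension.

\section*{V. Conclusion and Discussion}

Complete connectivity gives the fastest flocking for all initial data when the weights are uniform, and it fails to do so for every $\beta\in(0,1]$. For $0<\beta<1$, its worst-case loss has order $(1+D)^{\beta(p-1)}$. The loss arises because the complete graph quickly dissipates large local velocity differences that could have driven momentum across weak links. For $\beta=1$, the loss can be exponential in $V^{3-p}$. Link switching also controls the shape of the flock: on every connected graph other than a path, a generic flock can be brought exactly into any prescribed formation.

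Some questions remain. The constant in Theorem 3.2 depends on $N$, and we have not determined the corresponding law when $N$ grows with $D$. The schedules in Theorem 4.1 use the full initial state, and they are not designed to be fast or to avoid collisions. It would be useful to know the least time needed to reach a given formation, and whether a rule based on local information can reach it.

\end{document}
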